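\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{DNN-based Topology Optimisation:\\ Filter Radius and Trapped Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuis and Jacot showed that an infinitely wide network acts in topology optimisation as a filter, which can be made spatially invariant and whose radius can be tuned. We determine how large this radius can be if their gradient flow is to solve every generic linear problem from every starting point. On a periodic grid of side $n$, at any integer volume, the largest half-maximum radius of such an invariant kernel, measured from its mean level, is of order $\sqrt n$ pixels in dimension two and is bounded in dimension three. The upper bounds hold for every kernel with the symmetries of the grid, whatever embedding and architecture produce it. For the Gaussian and torus embeddings on fine grids, we also construct mesh-independent linear problems on which the flow, started from the uniform design, converges to a design that is wrong on all but an arbitrarily small fraction of the pixels.
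\end{abstract}

\section{Introduction}

Topology optimisation distributes a fixed amount of material over a grid so as to minimise an objective such as the compliance. The density field can be generated by a Deep Neural Network (DNN) trained on that objective \cite{hoyer,tounn}. Dupuis and Jacot \cite{DJ} analysed this method with the Neural Tangent Kernel (NTK) \cite{NTK}. They showed that in the infinite-width limit the network is equivalent to a filter, namely the square root of the NTK. They then proposed a torus embedding and a Gaussian embedding to make this filter spatially invariant, and explained how to adjust its radius.

Their analysis does not say where the flow ends. When the NTK Gram matrix is invertible, the network can approach every design, and one might expect the filter to affect only the speed at which a convex problem is solved. Sanu, Arag\'on and Bessa \cite{sanu} observed experimentally that networks distort convex design problems and slow their solution. In the related setting of softmax policy gradient, Lin et al.\ \cite{lin}, following Mei et al.\ \cite{mei}, gave sufficient conditions for global convergence, as well as small examples that fail although the features represent the rewards exactly. We know of no earlier result relating such failures to the spatial invariance or the radius of a filter.

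In this paper we show that invariance, a large radius and global convergence are incompatible, and we find the order of the radius at which the conflict begins.

\subsection{Our contribution}

We work with the infinite-width gradient flow of \cite{DJ} at an integer volume. We call a kernel \emph{trap-free} if the flow minimises every linear objective with distinct coefficients, from every initialisation.

\begin{itemize}
\item Our main result is Theorem \ref{main}. Consider the trap-free kernels that have the symmetries of the periodic grid of side $n$. Their largest half-maximum radius, measured from the mean level, is of order $\sqrt n$ for $d=2$ and of order $1$ for $d=3$. A filter of fixed physical width has a radius of order $n$, so no embedding, activation or depth makes it both invariant and trap-free on fine grids.

\item Beyond this radius, the flow also fails on some smooth convex objective when it starts from the usual uniform design.

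\item For the two embeddings of \cite{DJ}, on fine non-periodic grids in dimension $d\ge2$, the failure can be almost total (Theorem \ref{example}). There are mesh-independent linear objectives for which the flow from the uniform design ends wrong on $99\%$ of the pixels, and others for which it achieves less than $1\%$ of the possible decrease.
\end{itemize}

Complete proofs are given in the appendix.

\section{Presentation of the method}

\subsection{Training dynamics}

There are $N$ pixels and an integer volume $V\in\{1,\dots,N-1\}$. The set of designs is
\[
\mathcal Y=\Big\{y\in[0,1]^N:\ \sum_i y_i=V\Big\}.
\]
Its vertices are the binary designs $y^z=(\one+z)/2$, where $z$ ranges over the set $\mathcal Z_V$ of sign vectors with exactly $V$ entries equal to $+1$. The objective $C$ is a smooth function on $[0,1]^N$.

The network outputs pre-densities $X\in\R^N$. The densities are $y_i=\sigma(u_i)$, where $\sigma(x)=1/(1+e^{-x})$ and $u=X+\bar b(X)\one$. The scalar $\bar b(X)$ is chosen so that $y\in\mathcal Y$. Write $g=\nabla C(y)$ and $s_i=\sigma'(u_i)=y_i(1-y_i)$. The infinite-width flow of \cite{DJ} is
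\begin{equation}\label{flow}
\dot X=\Theta f,\qquad f_i=s_i(\lambda-g_i),\qquad \lambda=\frac{\sum_j s_jg_j}{\sum_j s_j},
\end{equation}
where $\Theta$ is the Gram matrix of the limiting NTK. In their notation $f=-D_X\nabla_YC$. Their Modified Filtering method with filter $T$ is the case $\Theta=TT^T$. We let $\Theta$ be any positive semi-definite matrix and call it a \emph{kernel}. The vector field is smooth and bounded, so solutions exist for all times. The \emph{uniform design} corresponds to a constant vector $X$.

Let $\Pi$ be the orthogonal projection onto $\one^\perp$. We call $\Theta$ \emph{non-degenerate} if it is positive definite on $\one^\perp$, and we then write $Q$ for the pseudo-inverse of $\Pi\Theta\Pi$. Since $f\perp\one$ and $Q\one=0$,
\begin{equation}\label{flowQ}
Q\dot u=f,\qquad \frac{d}{dt}C(y)=-f^T\Theta f .
\end{equation}

\subsection{Traps}

\begin{defin}
A kernel is \emph{trap-free at volume $V$} if, for every objective $C(y)=g^Ty$ with pairwise distinct $g_i$ and every $X(0)$, the design $y(t)$ converges to the minimiser of $C$ on $\mathcal Y$.
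\end{defin}

These problems are very easy: the minimiser fills the $V$ pixels with the smallest $g_i$. They are also compliance problems. A chain of bars with axial forces $F_i$ and stiffnesses $E(y_i)$ has compliance
\begin{equation}\label{truss}
C(y)=\sum_i \frac{F_i^2}{E(y_i)},
\end{equation}
and the $F_i$ can be prescribed freely through the nodal loads. Let $E_0\in(0,1)$ be the stiffness of the void. The RAMP interpolation \cite{ramp} with parameter $(1-E_0)/E_0$ gives $1/E(y)=y+(1-y)/E_0$, which makes \eqref{truss} affine in $y$.

\textbf{Remark:} For the Solid Isotropic Material Penalisation (SIMP) interpolation with exponent larger than $1$, the compliance gradient vanishes on void pixels and is non-positive on solid ones. Every binary design is then stationary, whatever the optimiser. We use linear and convex objectives so that any failure is due to the parameterisation.

\section{Theoretical analysis}

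\subsection{Traps and support vectors}

Near a binary design $y^z$, the pixels that drive the flow have $|u_i|\approx\log t$. The kernel may carry another pixel along at a faster rate, $|u_k|\approx(1+\gamma)\log t$. Then $s_k$ is integrable in time, and the gradient at $k$ can no longer bring that pixel back. Whether this happens is governed by
\begin{equation}\label{chi}
\chi_V(\Theta)=\min_{z\in\mathcal Z_V}\min_i\ z_i(Qz)_i,
\qquad\text{where}\quad z_i(Qz)_i=-2\sum_{j:\,z_j\ne z_i}Q_{ij}.
\end{equation}

\begin{prop}\label{criterion}
Let $\Theta$ be non-degenerate.
\begin{enumerate}
\item[(a)] If $\chi_V(\Theta)>0$, then $\Theta$ is trap-free at volume $V$.
\item[(b)] If $\chi_V(\Theta)<0$, there are non-empty open sets of linear objectives and of initialisations for which the flow converges to a binary design that is not a minimiser.
\item[(c)] If $\chi_V(\Theta)<0$, there is a smooth convex objective for which the flow from the uniform design satisfies $\lim_t C(y(t))>\min_{\mathcal Y}C$.
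\end{enumerate}
\end{prop}

We do not decide the case $\chi_V=0$, which is not needed below. The proof in Appendix \ref{appA} adapts the implicit bias arguments of Soudry et al.\ \cite{soudry} and Lyu and Li \cite{lyu}. The inequalities $z_i(Qz)_i>0$ are the version with intercept of the known condition for every training point to be a support vector \cite{hsu}.

\subsection{Spatial invariance and filter radius}

Let the pixels form the periodic grid $\Z_n^d$, as in the full torus setting of \cite{DJ}. A kernel is \emph{invariant} if it is unchanged by translations and by permutations and sign changes of the coordinates. Then $(\Pi\Theta\Pi)_{pq}=\Phi(p-q)$ for a function $\Phi$ of mean zero. For $\theta\in(0,1)$ we define the radius
\[
R_\theta=\min\{|p|:\ \Phi(p)\le\theta\,\Phi(0)\},
\]
where $|p|$ is the Euclidean distance to $0$ on the torus, in pixels.

\textbf{Remark:} The half-maximum radius $R_{1/2}$ measures heights from the mean of the kernel, whereas \cite{DJ} measures them from its infimum. We use the mean so that a distant negative spike cannot inflate the radius. If $\min\Phi\ge-\eta\Phi(0)$ with $\eta<1$, the radius measured from the infimum lies between $R_{1/2}$ and $R_{(1-\eta)/2}$.

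\begin{theorem}\label{main}
For each $\theta\in(0,1)$ there are $k_\theta,K_\theta>0$ such that the following holds for $d\in\{2,3\}$, every $n\ge2$ and every $V\in\{1,\dots,n^d-1\}$.
\begin{enumerate}
\item[(i)] Every invariant kernel on $\Z_n^d$ that is trap-free at volume $V$ satisfies
\[
R_\theta\le K_\theta\,n^{1-\theta}\quad(d=2),\qquad\qquad R_\theta\le K_\theta\quad(d=3).
\]
An invariant kernel that violates this bound also fails to minimise some smooth convex objective from the uniform design.
\item[(ii)] Let $\Delta$ be the nearest-neighbour Laplacian. For every $\varepsilon>0$, the kernel $(\varepsilon I-\Delta)^{-1}$ is invariant and trap-free at volume $V$. If $d=2$ and $\varepsilon$ is small enough in terms of $n$ and $\theta$, it has $R_\theta\ge k_\theta\, n^{1-\theta}$.
\end{enumerate}
\end{theorem}

Thus the largest trap-free half-maximum radius in the plane is of order $\sqrt n$. Up to a factor and an additive constant, the extremal kernel is the NTK of a linear network whose input embedding consists of the columns of $(\varepsilon I-\Delta)^{-1/2}$. Its filter is a multiple of the square root of the Helmholtz filter of \cite{helmholtz}.

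Invariance is essential in (i). Let $z\perp\one$ be the sign vector of two halves of the grid, and let $\Theta=\varepsilon I+zz^T$. Then $Q=\varepsilon^{-1}(\Pi-zz^T/(N+\varepsilon))$ has negative off-diagonal entries. This kernel is trap-free, although for small $\varepsilon$ its correlation is close to $1$ throughout each half.

The proof is in Appendix \ref{appB}. The inequality $\chi_V\ge0$ makes $\Theta$ the Green function of a random walk with signed jumps, and the bound for $d=3$ is a quantitative relative of the transience of three-dimensional walks \cite{chung}. The jumps can be arbitrarily long and can favour sublattices, so no local limit theorem is available. To obtain the exact exponent in the plane, we compare each frequency with its multiples by Gaussian prime powers.

\section{Analysis of the Gaussian and torus embeddings}

Theorem \ref{main} shows that traps exist. We now show how much they can cost for the kernels of \cite{DJ}.

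\subsection{Setup}

Let $d\ge2$ and let $n$ be even. The pixels are the $N=n^d$ cell centres of the regular grid on $[-\frac12,\frac12]^d$, with no periodicity, and $V=N/2$. We consider kernels
\begin{equation}\label{ntk}
\Theta_{pq}=G(\kappa(p-q)),\qquad G(x)=\sum_{j\ge0}a_jx^j,\qquad a_j\ge0,\quad 0<\sum_{j\ge1}a_j<\infty,
\end{equation}
where
\[
\kappa(p)=e^{-|p|^2/2\ell^2}\qquad\text{or}\qquad \kappa(p)=\frac1d\sum_{i=1}^d\cos\frac{\pi p_i}{2}.
\]
The first choice is the Gaussian embedding with infinitely many features and a fixed physical length scale $\ell$. The second is the torus embedding with the default angle of \cite{DJ}.

Take any depth, any Lipschitz non-constant standardised activation, and weight and bias scales with $\alpha^2+\beta^2=1$ and $\alpha>0$. The limiting NTK then has the form \eqref{ntk}. Indeed, its recursion only adds, multiplies and composes dual activations, which are power series with non-negative summable coefficients \cite{daniely}.

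\subsection{Failure from the uniform design}

For an odd function $w$ on $[-\frac12,\frac12]$, let $C_w(y)=-\frac1N\sum_pw(p_1)y_p$. This objective vanishes at the uniform design. Let $y^+$ be the design that fills the half $\{p_1>0\}$.

\begin{theorem}\label{example}
Fix $d\ge2$, a kernel \eqref{ntk} and $\delta\in(0,\frac14)$. There are odd step functions $w$ and $\tilde w$, independent of $n$, with the following properties for all large even $n$. For both $C_w$ and $C_{\tilde w}$, the flow from the uniform design converges to $y^+$, and:
\begin{enumerate}
\item[(i)] $C_w$ has a unique minimiser, which differs from $y^+$ at every pixel with $|p_1|>\delta$;
\item[(ii)] $\tilde w=\pm1$ at every pixel and $\min_{\mathcal Y} C_{\tilde w}=-\frac12$, whereas $C_{\tilde w}(y^+)\ge-2\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appC}. In (i), a strong signal in a thin strip saturates both halves of the domain before a weak signal of the opposite sign can act. In (ii), that opposing signal is replaced by stripes of full amplitude. The failure is not caused by a lack of expressivity, since the Gram matrix is invertible for the Gaussian embedding. With $\Theta=I$ the flow is $\dot u_p=w(p_1)\sigma'(u_p)/N$, and likewise for $\tilde w$, so both problems are solved.

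To read (ii) as a compliance, take \eqref{truss} with the RAMP interpolation above and $F_p^2=(1+\tilde w(p_1))/N$. The trajectory is that of $C_{\tilde w}$ up to a rescaling of time. The optimal compliance is $1$, while the flow converges to a compliance of at least $(\frac12-2\delta)/E_0$.

\section{Conclusion}

The radius of an invariant NTK affects which designs the flow can end at, as well as how fast it moves. On periodic grids, global convergence for generic linear objectives limits the half-maximum radius to order $\sqrt n$ in the plane and to a constant in space, and both orders are attained. Since the bounds cover all invariant kernels, a wider invariant filter with the same guarantee requires a change to the flow \eqref{flow} itself.

Our results concern gradient flow with a fixed kernel and worst-case linear or convex objectives. We make no claim about adaptive optimisers, finite widths or typical load cases of penalised SIMP, and we have not optimised the constants.

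\appendix

\section{Proof of Proposition \ref{criterion}}\label{appA}

In this section $c$ and $K$ are positive constants that do not depend on time and may change from line to line.

\subsection{Convergence when $\chi_V>0$}

Let $C(y)=g^Ty$ with distinct $g_i$.

\textbf{Step 1: the flow converges to a vertex.} Put $e_i=\min(y_i,1-y_i)$ and $P=\sum_ie_i$, so that $e_i/2\le s_i\le e_i$. The number $e_i$ is the distance from $y_i$ to $\Z$, and $V$ is an integer. Hence each $e_i$ is at most the sum of the others. All the $g_i$ except at most one are at distance at least $\frac12\min_{j\ne k}|g_j-g_k|$ from $\lambda$. Therefore
\[
cP\le\|f\|_1\le KP .
\]
Differentiating the volume constraint shows that the derivative of $-\bar b$ is a weighted average of the $\dot X_i$. So $\|\dot u\|_\infty\le KP$, and $|\dot P|\le KP^2$ almost everywhere. By \eqref{flowQ},
\[
-\frac{d}{dt}C(y)\ge cP^2\qquad\text{and}\qquad -\frac{d}{dt}C(y)\ge c|\dot P| .
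\]
As $C$ is bounded, $P$ converges and is square integrable. Thus $P\to0$, and by continuity $y(t)\to y^z$ for some $z\in\mathcal Z_V$. Let $L(t)=C(y(t))-C(y^z)$. Integrating the second inequality from $t$ to $\infty$ gives
\begin{equation}\label{LP}
L\ge cP>0 .
\end{equation}

\textbf{Step 2: the vertex is optimal.} For large $t$ we have $y_i-y_i^z=-z_ie_i$, so $\sum_iz_ie_i=0$ and $L=\sum_iz_ie_i(\lambda-g_i)$. Since $s_i=e_i-e_i^2$, inequality \eqref{LP} gives
\[
z^Tf=L+O(P^2)=(1+o(1))L .
\]
Suppose that $y^z$ is not the minimiser. Then there are $i,j$ with $z_i=1$, $z_j=-1$ and $g_i>g_j$. Whatever the value of $\lambda$, one of $z_if_i$ and $z_jf_j$ is non-positive. So for large $t$ the vector $f$ lies in the closed cone
\[
\{h\perp\one:\ z^Th\ge0,\ \min_kz_kh_k\le0\}.
\]
Because $\chi_V>0$, this cone contains no non-zero multiple of $Qz$. The Cauchy--Schwarz inequality for $z^Th=(Qz)^T\Theta h$ is therefore strict on its unit vectors. By compactness there is $\eta>0$ such that
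\[
f^T\Theta f\ge(1+2\eta)\frac{(z^Tf)^2}{z^TQz}.
\]
Let $\bar m=z^TQu/z^TQz$. Its derivative is $z^Tf/z^TQz$ by \eqref{flowQ}. For large $t$ we obtain
\[
\frac{d}{dt}\log\frac1L=\frac{f^T\Theta f}{L}\ge(1+\eta)\frac{d\bar m}{dt}.
\]
On the other hand, $\bar m$ is the average of the $z_ku_k$ with the positive weights $z_k(Qz)_k$. Since $e^{z_ku_k}=1/e_k-1\ge1/P-1$, inequality \eqref{LP} gives $\bar m\ge\log(1/L)-K$. Hence
\[
\log(1/L)\ge(1+\eta)\log(1/L)-K,
\]
which contradicts $L\to0$. This proves (a). \qed

\subsection{Traps when $\chi_V<0$}

Choose $z\in\mathcal Z_V$ with $z_i(Qz)_i<0$ for some $i$, and write $\|r\|_Q^2=r^TQr$. Let $v$ minimise $\|v\|_Q^2$ subject to $z_iv_i\ge1$ for all $i$. A minimiser exists because $z$ has both signs, which makes the feasible sublevel sets compact. Put
\[
S=\{i:z_iv_i=1\},\qquad O=\{i:z_iv_i>1\}.
\]
The optimality conditions read $(Qv)_i=z_i\xi_i$, with $\xi\ge0$ and $\xi=0$ on $O$. We have $\xi\ne0$ and $\sum_iz_i\xi_i=0$, so $S$ contains pixels of both signs. The vector $z$ violates these conditions, so $v\neq z$ and $O\ne\emptyset$. Fix $\gamma\in(0,1]$ with $z_iv_i\ge1+\gamma$ on $O$, and set
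\[
r(t)=u(t)-v\log t .
\]

\begin{lemma}\label{trap}
There are $\eta>0$ and $t_*>1$, depending only on $\Theta$ and $z$, with the following property. Suppose that $t_0\ge t_*$ and $\|r(t_0)\|_Q<\eta\log t_0$. Suppose also that
\[
|g_i+z_i|\le\tfrac14\ \ (i\in S),\qquad |g_i|\le3\ \ (i\in O)
\]
at all designs with $\|y-y^z\|_\infty\le t_0^{-1/2}$. Then $y(t)\to y^z$.
\end{lemma}

\textit{Proof:} Let $e_i=|y_i-y^z_i|=\sigma(-z_iu_i)$, so that $\sum_iz_ie_i=0$.

We first control the constant part of $r$. Suppose that every $r_i$ is at least $\log 2N$. The pixels with $z_i=1$ then have $\sum e_i<1/2t$, while any $j\in S$ with $z_j=-1$ has $e_j\ge1/2t$. This is impossible, so $\min r<\log2N$. Symmetrically, $\max r>-\log2N$. It follows that
\[
\|r\|_\infty\le K\|r\|_Q+\log2N .
\]

Consider the maximal interval starting at $t_0$ on which $\|r\|_Q\le2\eta\log t$. If $\eta$ is small and $t_*$ is large, then $\|r\|_\infty\le\frac\gamma4\log t$ on this interval. Consequently $e_i\le t^{-3/4}$ for all $i$, so the gradient bounds apply, and
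\[
s_i\ge\tfrac14t^{-1-\gamma/4}\ \ (i\in S),\qquad s_i\le t^{-1-3\gamma/4}\ \ (i\in O).
\]
Moreover $|\sum_iz_is_i|\le\sum_ie_i^2\le2t^{-3/4}\sum_is_i$. From the identity
\[
\lambda\sum_is_i=\sum_is_i(g_i+z_i)-\sum_iz_is_i
\]
we deduce that $|\lambda|\le\frac12$, provided $t_*$ is large.

Put $x_i=z_ir_i$. For $i\in S$ we now have $z_i(\lambda-g_i)\in[\frac14,\frac74]$. Hence $z_if_i=\zeta_ie^{-x_i}/t$ with $\zeta_i(t)\in[\frac1{16},2]$. By \eqref{flowQ},
\begin{equation}\label{lyap}
\frac12\frac{d}{dt}\|r\|_Q^2=\frac1t\sum_{i\in S}x_i\big(\zeta_ie^{-x_i}-\xi_i\big)+\sum_{i\in O}r_if_i\le\frac Kt .
\end{equation}
Indeed, $x(\zeta e^{-x}-\xi_i)$ is bounded above for $x\in\R$ and $\zeta\in[\frac1{16},2]$, and the last sum is $O(t^{-1-3\gamma/4}\log t)$. Therefore
\[
\|r(t)\|_Q^2\le\eta^2\log^2t+2K\log t<4\eta^2\log^2t
\]
if $t_*$ is large. The interval is thus unbounded, and $e_i\le t^{-3/4}\to0$. \qed

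\medskip
\textit{Proof of (b):} Fix $k\in O$. Let $g^0_k=2z_k$ and $g^0_i=-z_i$ for $i\ne k$. Take any $g$ with $\|g-g^0\|_\infty<\frac14$, and any initial $X$ with $\|X-v\log t_*\|_Q<\eta\log t_*$. The flow is autonomous, so we may start the clock at $t_*$. Lemma \ref{trap} gives $y(t)\to y^z$. Exchanging $k$ with a pixel of the opposite sign changes the objective by at most $-2+1+\frac12<0$, so $y^z$ is not a minimiser. \qed

\medskip
\textit{Proof of (c):} Run the flow from the uniform design for $C_0(y)=-z^Ty$, whose unique minimiser is $y^z$. If it does not converge to $y^z$, then $C_0$ is the required objective.

Otherwise $\lambda\to0$, and eventually $z_if_i=\zeta_ie^{-z_iu_i}$ with $\zeta_i\in[\frac1{16},2]$ for every $i$. For $i\in O$ this gives $r_if_i=\zeta_ix_ie^{-x_i}t^{-z_iv_i}\le1/t$. So \eqref{lyap} holds for all large $t$, and $\|r\|_Q=O(\sqrt{\log t})$. Choose $t_0\ge t_*$ with $\|r(t_0)\|_Q<\eta\log t_0$.

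Fix $k\in O$, and let $e_*>0$ be the minimum of $e_k$ on $[0,t_0]$. Choose a smooth convex function $h$ with $h'(0)=-2$ and $h'=1$ on $[e_*,1]$. Define
\[
C(y)=-\sum_{i\ne k}z_iy_i+h\big(z_k(y^z_k-y_k)\big).
\]
This objective is smooth and convex, and its flow coincides with that of $C_0$ up to time $t_0$. Its gradient satisfies the bounds of Lemma \ref{trap} everywhere, so $y(t)\to y^z$. At $y^z$, the derivative of $C$ along an exchange of $k$ with a pixel of the opposite sign is $-2+1<0$. Hence $y^z$ is not a minimiser. \qed

\section{Proof of Theorem \ref{main}}\label{appB}

Frequencies are vectors $a\in\Z^d$ modulo $n$, represented in $(-n/2,n/2]^d$. In this section $K$ denotes an absolute constant.

\subsection{Reduction to a spectral inequality}

Suppose first that the invariant kernel $\Theta$ is degenerate. It then annihilates a vector $x\perp\one$ of the form $x_p=\cos(2\pi a\cdot p/n+\phi)$, and we can choose $\phi$ so that no $x_p$ vanishes. At an interior design, put $g_p=-x_p/s_p$. Then $\lambda=0$ and $f=x$, so this design is a fixed point of the flow for the linear objective $g^Ty$. It is not a minimiser. This applies to the uniform design. It also applies to a generic interior design, for which the $g_p$ are distinct. So a degenerate kernel fails in both senses of (i).

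By Proposition \ref{criterion}, a non-degenerate kernel with $\chi_V<0$ also fails in both senses. It remains to prove the bounds of (i) when $\Theta$ is non-degenerate and $\chi_V\ge0$.

\begin{lemma}\label{symbol}
There is a function $\psi:\Z^d\to[0,\infty)$, equal to the eigenvalue of $Q$ at every non-zero frequency, such that
\begin{align}
\sqrt{\psi(a_1+\dots+a_j)}&\le\sqrt{\psi(a_1)}+\dots+\sqrt{\psi(a_j)} &&\text{for odd } j,\label{sub}\\
\psi(ka+la')+\psi(ka-la')&\le2k^2\psi(a)+2l^2\psi(a') &&\text{for integers $k,l$ with odd sum}.\label{par}
\end{align}
\end{lemma}

\textit{Proof:} Put $c_p=-Q_{0p}$ for $p\ne0$, and $V'=\min(V,N-V)$. Any $V'$ non-zero pixels are, for some $z\in\mathcal Z_V$, exactly those whose sign is opposite to $z_0$. By \eqref{chi}, the $V'$ smallest $c_p$ therefore have a non-negative sum. Let $c_*\ge0$ be the largest of them, and let $h_p=c_p-c_*$. Then $\sum_{h_p<0}|h_p|\le V'c_*\le Nc_*/2$, so
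\[
m:=Nc_*-2\sum_{h_p<0}|h_p|\ge0 .
\]
Let $\vartheta_p(a)=2\pi a\cdot p/n$ if $h_p\ge0$, and $\vartheta_p(a)=2\pi a\cdot p/n+\pi$ otherwise. At a non-zero frequency $a$, the eigenvalue $\sum_{p\neq0}c_p(1-\cos(2\pi a\cdot p/n))$ of $Q$ equals
\[
\psi(a):=m+\sum_{p\ne0}|h_p|\big(1-\cos\vartheta_p(a)\big).
\]
We use this formula to define $\psi$ on all of $\Z^d$. If the integers $k_j$ have an odd sum, then $\vartheta_p(\sum k_ja_j)\equiv\sum k_j\vartheta_p(a_j)$ modulo $2\pi$.

Inequality \eqref{sub} follows from $1-\cos x=2\sin^2(x/2)$, the subadditivity of $|\sin|$ and Minkowski's inequality. Inequality \eqref{par} follows from $1-\cos kx\le k^2(1-\cos x)$, from $k^2+l^2\ge1$, and from
\[
2-\cos(x+x')-\cos(x-x')=2(1-\cos x\cos x')\le2(1-\cos x)+2(1-\cos x').
\]
This completes the proof. \qed

\medskip
The numbers $\nu(a)=1/(N\Phi(0)\psi(a))$ form a probability distribution on the non-zero frequencies. It is invariant under permutations and sign changes of the coordinates, and
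\[
\frac{\Phi(p)}{\Phi(0)}=\sum_{a\ne0}\nu(a)\cos\frac{2\pi a\cdot p}{n}.
\]
Let $M(x)=\nu\{a:|a|<x\}$. Suppose that $R_\theta\ge2r$ for an integer $r\ge1$, and put $\rho=n/r$. Average the last identity over $p=p'-p''$, with $p',p''$ independent and uniform in $\{1,\dots,r\}^d$. The left side exceeds $\theta$. The averaged cosine is the Fej\'er kernel
\[
\prod_{j=1}^d\Big(\frac{\sin(\pi ra_j/n)}{r\sin(\pi a_j/n)}\Big)^2\le\min\Big(1,\frac{\rho^2}{4\|a\|_\infty^2}\Big)\le\min\Big(1,\frac{\rho^2}{|a|^2}\Big).
\]
We conclude that
\begin{equation}\label{fejer}
R_\theta\ge2r\quad\Longrightarrow\quad\theta<\int_\rho^\infty M(x)\,\frac{2\rho^2}{x^3}\,dx .
\end{equation}

\subsection{Dimension two}

\begin{lemma}\label{plane}
For $d=2$, $n\ge5$ and $x\ge2$,
\[
M(x)\le\frac{\log x}{\log(n/2)}+\frac K{\log x}.
\]
\end{lemma}

The proof combines the von Mangoldt identity with the weight $1/\log^2$. We borrow this device from the solution of an Erd\H{o}s problem on primitive sets \cite{erdos}.

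\medskip
\textit{Proof:} We may assume $x<n/2$. Identify $\Z^2$ with $\Z[i]$ and put $\tau(a)=\log|a|^2$. Let $\zeta$ range over one generator of each ideal $\mathfrak p^j$, where $j\ge1$ and $\mathfrak p$ is a prime ideal of odd norm. Let $\Lambda(\zeta)$ be the logarithm of the norm of $\mathfrak p$. For $b\neq0$ and $t\ge0$,
\begin{equation}\label{mertens}
\sum_{\zeta\mid b}\Lambda(\zeta)\le\tau(b),\qquad\qquad\sum_{\tau(\zeta)\le t}\frac{\Lambda(\zeta)}{|\zeta|^2}=t+O(1).
\end{equation}
The first relation is unique factorisation. For the second, the sum of $(\log q)/q$ over the rational primes $q\le e^t$ with $q\equiv1\bmod4$ is $t/2+O(1)$ \cite[Theorem 7.3]{apostol}. Each such $q$ is the norm of two prime ideals, and all the other terms have a bounded sum.

Write $\zeta=k+il$. Its norm is odd, so $k+l$ is odd. Suppose that $0<|\zeta a|<n/2$. Since $\psi(ia)=\psi(a)$, inequality \eqref{par} with $a'=ia$ gives $\psi(\zeta a)+\psi(\bar\zeta a)\le2|\zeta|^2\psi(a)$. By convexity of the reciprocal,
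\begin{equation}\label{mult}
\nu(\zeta a)+\nu(\bar\zeta a)\ge\frac{2\nu(a)}{|\zeta|^2}.
\end{equation}

Let $t_0=2\log x$ and $t_1=2\log(n/2)$. Let $\phi(t)=t^{-2}$ on $[t_0,t_1)$ and $\phi=0$ elsewhere. In the sums below, $a$ and $b$ are non-zero and have modulus less than $n/2$. We have
\begin{align*}
\sum_{|b|\ge x}\frac{\nu(b)}{\tau(b)}=\sum_b\nu(b)\,\tau(b)\,\phi(\tau(b))
&\ge\sum_a\ \sum_{|\zeta a|<n/2}\Lambda(\zeta)\,\nu(\zeta a)\,\phi(\tau(a)+\tau(\zeta))\\
&\ge\sum_a\nu(a)\sum_\zeta\frac{\Lambda(\zeta)}{|\zeta|^2}\,\phi(\tau(a)+\tau(\zeta)).
\end{align*}
The first inequality uses \eqref{mertens}. The second uses \eqref{mult}, together with the facts that conjugation permutes the ideals and that $\nu$ is invariant under units.

The superlevel sets of $\phi$ are intervals, and $\phi\le t_0^{-2}$. By \eqref{mertens}, the last inner sum therefore equals
\[
\int_{\tau(a)}^\infty\phi(t)\,dt+O(t_0^{-2})=\frac1{\max(\tau(a),t_0)}-\frac1{t_1}+O(t_0^{-2}).
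\]
The terms $\nu(a)/\tau(a)$ with $|a|\ge x$ cancel the left side. Since $\nu$ has mass $1$, what remains is $M(x)/t_0\le1/t_1+K/t_0^2$. \qed

\medskip
Let $K$ be the constant of Lemma \ref{plane}. Put $B=e^{2+2K/\theta}$ and $r=\lceil Bn^{1-\theta}\rceil$. For $n$ large in terms of $\theta$,
\[
\log 2\le\tfrac\theta2\log n\le\log\rho\le\theta\log n-\log B .
\]
The integral in \eqref{fejer} is then at most
\[
\frac{\log\rho+\frac12}{\log(n/2)}+\frac K{\log\rho}\le\theta+\frac{\theta\log2+\frac12+2K/\theta-\log B}{\log(n/2)}<\theta .
\]
Hence $R_\theta<2r$. The remaining values of $n$ are covered by enlarging $K_\theta$, since $R_\theta\le n$.

\subsection{Dimension three}

Let $0<x\le n/6$ and $k=\lfloor n/(6x)\rfloor$. For $t>0$ let
\[
W=\{a\in\Z^3:\ 0<|a|<x,\ \psi(a)\le t\}.
\]
Suppose that $W$ contains a point $a^0$, and let $J\subset\Z$ be the set of all coordinates of points of $W$. Then $W\subset J^3$, and $|J|\ge2$ by symmetry. Also by symmetry, for each $j\in J$, the vectors $(2j,0,0)$, $(0,2j,0)$ and $(0,0,2j)$ are sums of two points of $W$.

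Let $J_k$ be the set of sums of $k$ elements of $J$. The elementary sumset bound in $\Z$ gives
\[
|J_k|\ge k(|J|-1)+1\ge k|J|/2+1 .
\]
Each point $a^0+2b$ with $b\in J_k^3$ is a sum of $6k+1$ points of $W$. By \eqref{sub} it satisfies $\psi\le49k^2t$. Its coordinates are smaller than $3kx\le n/2$ in absolute value, so these points are distinct modulo $n$. Discarding the origin if necessary, we find at least $k^3|W|/8$ non-zero frequencies with $\psi\le49k^2t$.

This count is trivially valid when $W$ is empty. Integrating it against $t^{-2}dt$ gives
\[
49k^2\sum_{a\ne0}\frac1{\psi(a)}\ge\frac{k^3}8\sum_{0<|a|<x}\frac1{\psi(a)},
\]
that is, $M(x)\le392/k$. Since also $M\le1$, we get $M(x)\le Kx/n$ for all $x>0$. The integral in \eqref{fejer} is then at most $2K/r$, so $R_\theta<2\lceil2K/\theta\rceil$. This completes the proof of (i). \qed

\subsection{The extremal kernel}

For $\Theta=(\varepsilon I-\Delta)^{-1}$ we have $Q=\varepsilon\Pi-\Delta$, whose off-diagonal entries are all negative. So $\chi_V>0$, and $\Theta$ is trap-free by Proposition \ref{criterion}.

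Let $d=2$. As $\varepsilon\to0$, the centred kernel converges to
\[
\Phi_0(p)=\frac1N\sum_{a\ne0}\frac{\cos(2\pi a\cdot p/n)}{\psi_0(a)},\qquad\psi_0(a)=4\sin^2\frac{\pi a_1}n+4\sin^2\frac{\pi a_2}n .
\]
We have $\psi_0(a)\ge16|a|^2/N$ and $1/(N\psi_0(a))=1/(4\pi^2|a|^2)+O(1/N)$. In particular,
\[
\Phi_0(0)=\frac1{2\pi}\log n+O(1).
\]
Let $p\ne0$ and $T=|p|^2\le N$. The matrix $e^{t\Delta}$ has non-negative entries, so
\[
\sum_{a\ne0}e^{-t\psi_0(a)}\cos(2\pi a\cdot p/n)\ge-1 .
\]
Write $1/\psi_0=\int_0^\infty e^{-t\psi_0}dt$. We use the last inequality for $t\le T$, and the bound $\cos(2\pi a\cdot p/n)\ge1-KT\psi_0(a)$ for $t>T$. This gives
\[
\Phi_0(p)\ge-1+\frac1N\sum_{a\ne0}\frac{e^{-T\psi_0(a)}}{\psi_0(a)}-\frac{KT}N\sum_{a\ne0}e^{-T\psi_0(a)} .
\]
The last term is $O(1)$. In the first sum we keep only the frequencies with $|a|<n/(2|p|)$, and we use $e^{-T\psi_0}\ge1-T\psi_0$. We obtain
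\[
\Phi_0(p)\ge\frac1{2\pi}\log\frac n{|p|}-O(1).
\]
Hence $\Phi_0(p)>\theta\Phi_0(0)$ whenever $|p|<k_\theta n^{1-\theta}$, for a suitable $k_\theta>0$. These finitely many strict inequalities persist for small $\varepsilon$, which proves (ii). \qed

\section{Proof of Theorem \ref{example}}\label{appC}

\subsection{Reduction to half of the grid}

Let $\bar q=(-q_1,q_2,\dots,q_d)$. If $X$ is odd under this reflection, then $\bar b=0$, $\lambda=0$, and $\Theta f$ is odd. The solution starting from $X=0$ therefore stays odd. On the half $\{p_1>0\}$ it satisfies
\begin{equation}\label{half}
\dot u(p)=\int H(p,q)\,w(q_1)\,\sigma'(u(q))\,dm(q),\qquad H(p,q)=\Psi(p-q)-\Psi(p-\bar q).
\end{equation}
Here $\Psi=G\circ\kappa$, and $m$ gives mass $1/N$ to each pixel with $q_1>0$. From now on all points lie in this half of the cube. The constants $c$ and $K$ depend only on $d$, $G$ and $\kappa$.

\begin{lemma}\label{H}
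There are $c_0>0$ and a function $\epsilon(\rho)$ tending to $0$ as $\rho\to0$, both independent of $n$, such that:
\begin{enumerate}
\item[(1)] $H(p,q)\ge c_0\,p_1q_1$;
\item[(2)] $\int_{p_1\le\rho}H(p,q)\,dm(p)\le\epsilon(\rho)\,\rho\,q_1$ for every pixel $q$, whenever $1/n\le\rho\le\frac12$;
\item[(3)] for each $\delta>0$, the functions $q\mapsto H(p,q)/p_1$ are uniformly bounded and equicontinuous on $\{q_1\ge\delta\}$.
\end{enumerate}
\end{lemma}

\textit{Proof:} For the two embeddings, the difference $\kappa(p-q)-\kappa(p-\bar q)$ equals respectively
\[
\kappa(p-q)\big(1-e^{-2p_1q_1/\ell^2}\big)\qquad\text{and}\qquad\frac2d\sin\frac{\pi p_1}2\sin\frac{\pi q_1}2 .
\]
In both cases it lies between $cp_1q_1$ and $Kp_1q_1$. Also $\kappa(p-\bar q)\ge0$ and $c\le\kappa(p-q)\le e^{-c|p-q|^2}$, where the lower bound uses $|p_1-q_1|\le\frac12$. For $j\ge1$, let $H_j=\kappa(p-q)^j-\kappa(p-\bar q)^j$. Then
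\[
c^jp_1q_1\le H_j\le\min(1,Kj\,p_1q_1)\,e^{-cj|p-q|^2}.
\]
Since $H=\sum_{j\ge1}a_jH_j$, this proves (1).

For $j\le n^2$, the Riemann sum of the Gaussian factor in any one coordinate is at most $Kj^{-1/2}$. In the first coordinate, restricted to $p_1\le\rho$, it is also at most $2\rho$. As $d\ge2$,
\[
\int_{p_1\le\rho}H_j\,dm(p)\le Kj\rho q_1\cdot j^{-1/2}\min(\rho,j^{-1/2})=K\rho q_1\min(\rho\sqrt j,1).
\]
For $j>n^2$ we use $H_j\le e^{-cn^2|p-q|^2}$. The integral is then at most $Kn^{-2}\le2K\rho q_1$, because $q_1\ge1/(2n)$. As $\rho\sqrt j\ge1$, a bound of the same form holds. So (2) holds with
\[
\epsilon(\rho)=K\sum_{j\ge1}a_j\min(\rho\sqrt j,1),
\]
which tends to $0$ by dominated convergence.

Finally, $\Psi$ is continuous on $[-1,1]^d$, even in each coordinate, and $C^1$ away from $0$. For $p_1\ge\delta/2$, claim (3) follows from uniform continuity. For $p_1<\delta/2$ we write
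\[
\frac{H(p,q)}{p_1}=-\int_{-1}^1\partial_1\Psi(q_1+xp_1,q_2-p_2,\dots,q_d-p_d)\,dx .
\]
The first argument is at least $\delta/2$, and $\partial_1\Psi$ is bounded and uniformly continuous on that region. \qed

\subsection{The strip saturates the domain}

Let $w=1$ on $(0,\delta]$ and $w=\omega$ on $(\delta,\frac12]$, where $|\omega|\le1$ will be chosen at the end. Put $I(q,t)=\int_0^t\sigma'(u(q,t'))\,dt'$. By \eqref{half}, $u=u^++b$ with
\[
u^+(p)=\int_{q_1\le\delta}H(p,q)I(q,t)\,dm(q),\qquad b(p)=\int_{q_1>\delta}H(p,q)\,\omega(q_1)I(q,t)\,dm(q).
\]
Let $A(t)=\int_{q_1\le\delta}q_1I(q,t)\,dm(q)$. Lemma \ref{H}(1) gives $u^+(p)\ge c_0p_1A$.

Fix $\rho\le\delta$ with $8\epsilon(\rho)\le c_0\delta/2$, and let $n\ge1/\rho$. We work on the maximal time interval starting at $0$ on which $|b(p)|\le p_1$ at every pixel.

\textbf{Step 1: growth of $A$.} The measure $p_1\,dm(p)$ on $\{p_1\le\rho\}$ has mass at least $\rho^2/8$. By Lemma \ref{H}(2), the average of $u^+$ for this measure is at most $8\epsilon(\rho)A\le c_0\delta A/2$. Since $|b|\le\frac12$, we have $\sigma'(u)\ge\frac14e^{-|u|}\ge\frac18e^{-u^+}$. Jensen's inequality gives
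\[
\dot A\ge\frac{\rho^2}{64}\,e^{-c_0\delta A/2},\qquad\text{hence}\qquad e^{c_0\delta A/2}\ge1+c_1t,\quad c_1=\frac{c_0\delta\rho^2}{128}.
\]

\textbf{Step 2: late times.} At pixels with $q_1>\delta$ it follows that
\[
\sigma'(u(q))\le e^{-u(q)}\le2e^{-c_0\delta A}\le\frac2{(1+c_1t)^2}.
\]
This bound is integrable. By Lemma \ref{H}(3), there is a time $T$, independent of $n$ and $\omega$, such that the times after $T$ contribute at most $\frac14$ to $|b(p)|/p_1$.

\textbf{Step 3: early times.} The formula $u=u^++b$ extends $u$ to the whole half-cube. For $t\le T$, its modulus of continuity is at most $T$ times that of $H$. By Lemma \ref{H}(3), the functions
\[
q\longmapsto\frac{H(p,q)}{p_1}\,\sigma'(u(q,t)),\qquad t\le T,
\]
all belong to a bounded equicontinuous family $\mathcal F$ on $\{q_1\ge\delta\}$ that does not depend on $n$ or $\omega$. Assume that
\begin{equation}\label{weak}
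\sup_{\phi\in\mathcal F}\Big|\int_{q_1>\delta}\omega(q_1)\phi(q)\,dm(q)\Big|\le\frac1{4T}.
\end{equation}
Then the times before $T$ also contribute at most $\frac14$. So $|b(p)|\le p_1/2$ throughout our interval, which must therefore be $[0,\infty)$. Step 1 now gives $u(p)\ge p_1(c_0A-1)\to+\infty$ at every pixel with $p_1>0$. By oddness, $y(t)\to y^+$.

\textbf{Step 4: the two objectives.} For (i), let $\omega$ be a negative constant, small enough that \eqref{weak} holds for all $n$. The odd function $w$ is positive on exactly half of the pixels and negative on the others. The unique minimiser of $C_w$ fills the pixels where $w>0$, so it differs from $y^+$ wherever $|p_1|>\delta$.

For (ii), let $\omega$ alternate between $+1$ and $-1$ on $2k$ equal subintervals of $(\delta,\frac12]$, and call the resulting odd function $\tilde w$. Pair consecutive subintervals and use equicontinuity. This shows that the left side of \eqref{weak}, with Lebesgue measure in place of $m$, is at most $1/(8T)$ once $k$ is large. Fix such a $k$. The Riemann sums converge uniformly over $\mathcal F$, so \eqref{weak} holds for all large $n$. Finally, $\tilde w=1$ on exactly half of the pixels, so $\min C_{\tilde w}=-\frac12$, while $C_{\tilde w}(y^+)\to-\delta$ as $n\to\infty$. \qed

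\end{document}
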